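# A Short Proof of False Discovery Rate Control for Sequential Knockoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main guarantee for the sequential knockoffs (SEEK) method of Ma et al. (2023) bounds the false discovery rate of a knockoff filter applied to dependent data with an estimated covariate distribution. Its proof rests on the robustness theorem of Barber, Candès and Samworth and on Berbee's coupling lemma. This note proves the full bound from first principles. The key is a deterministic identity: all statistics that would be selected after reversing their own sign would be selected at one explicit threshold, and the definition of that threshold says that their shares of the discoveries sum to at most the target level. A change of variables and a triangle inequality finish the proof, for the standard filter and knockoffs+ at once.

*Keywords:* Knockoffs, False discovery rate, Reinforcement learning, Robustness, β-mixing

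## 1 Introduction

Reinforcement learning is easier when the state has few coordinates. Ma et al. (2023) proposed SEEK to remove unnecessary coordinates using logged trajectories. The method thins the trajectories in time and repeatedly applies a knockoff filter. Their Theorem 1 is the basic guarantee for this filter, and it holds for black-box learners. It bounds the false discovery rate (FDR) by the target level, with one correction for estimating the state distribution and another for temporal dependence.

This note gives a simpler proof of that theorem. It has three ingredients: (i) an identity for the knockoff filter, read off from the definition of its threshold; (ii) one change of variables, which swaps a null column with its knockoff; and (iii) a telescoping bound in total variation. No result on knockoffs or coupling is assumed. A type-I error bound for SEEK follows as a corollary. The LASSO-specific power results of Ma et al. (their Theorems 3 and 4) are not treated.

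### 1.1 Related Work

Barber and Candès (2015) introduced the knockoff filter and proved FDR control by optional stopping. Candès et al. (2018) developed the model-X version. The closest earlier work is Barber et al. (2020), whose theorem on estimated covariate distributions is the one that Ma et al. adapt. Its proof has four stages:

1. Bound the error rate by a ratio of null sign counts, separately for each of the two filters.
2. Bound the conditional odds of each null sign, by conditioning on an unordered pair of columns.
3. Introduce a leave-one-out threshold for each coordinate.
4. Show that the relevant thresholds agree (their Lemma 6), and use this to rewrite the denominators in a sum of ratios.

The idea of changing one sign at a time, and the likelihood ratio for a swap, are taken from that paper. The simplification is to write down the common threshold explicitly and apply it to the false discovery proportion itself. Stage 1 then disappears, and stages 3 and 4 reduce to a substitution (Proposition 1). Stage 2 becomes an unconditional change of variables (Lemma 1), which also avoids their assumption that the true and fitted conditional laws have equal supports.

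Several recent papers use related ideas. Deng and Fu (2026) give three proofs of FDR control under a conditional assumption on the signs, including a "flip-one" proof that analyzes coordinatewise thresholds. Zhang (2026) applies the argument of Barber et al. to dependent signs, and also gives bounds that average sign odds over the negative statistics. Soloff (2026, Lemma 3) uses the same overall plan as this note, namely a sign reversal followed by a deterministic bound on a sum, for a different filter and error rate. To my knowledge, identity (4) below has not previously been used to prove the robust bound.

The treatment of dependence is classical; see Yu (1994). Chi et al. (2021) already compare subsampled knockoff data with independent data in total variation. The short argument is included for completeness.

### 1.2 Organization of the Paper

Section 2 describes the data and the filter. Section 3 presents the identity, and Section 4 states the error bounds. Complete proofs are in the Supplementary Materials.

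## 2 Preliminaries: Null Variables and Aggregated Knockoffs

The data $\mathcal D$ are $N$ i.i.d. trajectories of a stationary Markov decision process with states in $\mathbb R^d$ and discrete actions. Each trajectory supplies the tuples $(\mathbf S_t,A_t,R_t,\mathbf S_{t+1})$ for $0\le t<T$. A generic tuple is written $(\mathbf S,A,R,\mathbf S')$. The response $Y$ is $R$ or any fixed coordinate $S'_l$.

Throughout, $\mathcal H_0$ is any fixed set of coordinates that are null for this response:

$$S_j\perp\!\!\!\perp Y\mid(\mathbf S_{-j},A)\qquad\text{for all }j\in\mathcal H_0. \tag{1}$$

Let $p_j(\cdot\mid\mathbf s_{-j},a)$ be the conditional density or mass function of $S_j$, and let $q_j(\cdot\mid\mathbf s_{-j},a)$ be its estimate. Both are taken with respect to a measure $\nu_j$. For a target level $q\in(0,1/2)$, Algorithm 2 of Ma et al. operates as follows.

**Step 1: Data splitting.** Fix $k\in\{1,\dots,K\}$. Keep the subset $\mathcal D_k$ of tuples with $t\equiv k-1\pmod K$.

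**Step 2: Knockoff sampling.** Independently for each tuple, draw $\widetilde{\mathbf S}$ from a kernel $\kappa(\cdot\mid\mathbf S,A)$. The kernel is a knockoff sampler for the fitted model, meaning that it has the following property.

> **(P1)** Fix $j$, $\mathbf S_{-j}=\mathbf s_{-j}$ and $a$. If $S_j\sim q_j(\cdot\mid\mathbf s_{-j},a)$ and $\widetilde{\mathbf S}\sim\kappa(\cdot\mid\mathbf S,a)$, then exchanging $S_j$ and $\widetilde S_j$ preserves the law of $(\mathbf S,\widetilde{\mathbf S})$.

Let $\mathbf X$ be the resulting array of rows $(\mathbf S,\widetilde{\mathbf S},A,Y)$. Let $\sigma_j$ exchange $S_j$ and $\widetilde S_j$ in every row.

**Step 3: Scoring.** For each action $a$, a learner computes importance scores $Z_j^{(a)}$ and $\widetilde Z_j^{(a)}$ from the rows with $A=a$. It treats originals and knockoffs alike.

> **(P2)** Applying $\sigma_j$ to the input exchanges $Z_j^{(a)}$ and $\widetilde Z_j^{(a)}$ for every $a$ and fixes all other scores. For a randomized learner, this is required only in joint distribution given the input.

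Set $W_j=\max_aZ_j^{(a)}-\max_a\widetilde Z_j^{(a)}$.

**Step 4: Thresholding.** For $\mathbf w\in\mathbb R^d$, write
$$n_+(t)=\#\{i:w_i\ge t\},\qquad n_-(t)=\#\{i:w_i\le -t\}.$$
As usual, the candidate thresholds are $\mathcal T=\{|w_1|,\dots,|w_d|\}\setminus\{0\}$, and $\min\emptyset=\infty$. Define

$$\tau(\mathbf w)=\min\big\{t\in\mathcal T:\ 1+n_-(t)\le q\,[\,b+n_+(t)\,]\big\}, \tag{2}$$

and output $\widehat G_k=\{j:W_j\ge\tau(\mathbf W)\}$. The choice $b=0$ gives knockoffs+, and $b=1/q$ gives the standard filter.

With the convention $0/0=0$, put
$$F=\frac{|\widehat G_k\cap\mathcal H_0|}{b+|\widehat G_k|}\in[0,1].$$
Then $\mathbb EF$ is the FDR when $b=0$, and the modified FDR (mFDR) when $b=1/q$.

**Remark 1.** Both properties belong to the original setting. Property (P1) is Definition 1 of Barber et al. (2020) applied within each action, and the Gaussian sampler of Ma et al. satisfies it. Property (P2) is the symmetry from which Ma et al. derive their flip-sign lemma.

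## 3 A Common Threshold for All Sign Reversals

Define the share of coordinate $j$ in the discoveries by
$$f_j(\mathbf w)=\frac{\mathbb I\{w_j\ge\tau(\mathbf w)\}}{b+n_+(\tau(\mathbf w))},\qquad\text{so that}\qquad F=\sum_{j\in\mathcal H_0}f_j(\mathbf W).$$
Let $\mathbf w^{(j)}$ be $\mathbf w$ with the sign of its $j$th entry reversed. Moving the "1" in (2) to the positive count gives a second threshold,

$$\tau^*=\min\big\{t\in\mathcal T:\ n_-(t)\le q\,[\,b+1+n_+(t)\,]\big\}. \tag{3}$$

**Proposition 1.** *For every $\mathbf w\in\mathbb R^d$ and every $j$,*

$$f_j(\mathbf w^{(j)})=\frac{\mathbb I\{w_j\le-\tau^*\}}{b+1+n_+(\tau^*)}, \tag{4}$$

*where $\tau^*$ and $n_+$ are computed from $\mathbf w$. Consequently, $\sum_{j=1}^df_j(\mathbf w^{(j)})\le q$.*

Ties and zeros among the $w_j$ are allowed.

**A numerical example.** Take $b=0$, $q=1/3$ and $\mathbf w=(8,7,-6,5,4,3,-2,-1)$, so that $\tau^*=2$. Reversing the entry $-6$ makes it one of six discoveries, and the same is true of the entry $-2$. No other entry is selected after its own reversal. The shares sum to $1/6+1/6=q$.

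## 4 Theoretical Results

### 4.1 FDR

The three conditions are those of Ma et al. Write $d_{\rm TV}(P,Q)=\sup_B|P(B)-Q(B)|$. For $m\ge1$, consider the process $(\mathbf S_t,A_t,R_t)$ up to time $t$ and the process from time $t+m$ onward. The coefficient $\beta(m)$ is the supremum over $t$ of the distance $d_{\rm TV}$ between their joint law and the product of their laws. Set $\beta(0)=1$.

**Condition 1 (Mixing).** *The process is stationary, and $\beta(m)=O(\rho^m)$ for some $\rho\in(0,1)$.*

**Condition 2 (External data).** *The kernel $\kappa$ and the estimates $q_j$ are computed from a dataset $\mathcal U$ independent of $\mathcal D$.*

The last condition concerns the minimal sufficient state. Its index set $G_{\rm M}$ is a smallest set $G$ such that $\mathbb E(R\mid\mathbf S,A)=\mathbb E(R\mid\mathbf S_G,A)$ and $\mathbf S'_G\perp\!\!\!\perp\mathbf S_{G^c}\mid(\mathbf S_G,A)$.

**Condition 3 (Irrelevance to the reward).** *$R\perp\!\!\!\perp\mathbf S_{G_{\rm M}^c}\mid(\mathbf S_{G_{\rm M}},A)$.*

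Condition 3 serves only to make $\mathcal H_0=G_{\rm M}^c$ satisfy (1) when $Y=R$. Sufficiency does the same when $Y=S'_l$ with $l\in G_{\rm M}$. For $l\notin G_{\rm M}$, "null" has to be understood relative to the response, as in (1); see Section B.2.

The estimation error is measured by the observed Kullback–Leibler divergence of Barber et al. (2020):
$$\widehat{\rm KL}_j=\log\prod_{\text{rows of }\mathbf X}\frac{p_j(S_j\mid\mathbf S_{-j},A)\,q_j(\widetilde S_j\mid\mathbf S_{-j},A)}{q_j(S_j\mid\mathbf S_{-j},A)\,p_j(\widetilde S_j\mid\mathbf S_{-j},A)}.$$
It is taken to be $+\infty$ if a denominator vanishes.

**Theorem 1 (FDR; Ma et al., 2023, Theorem 1).** *Assume Conditions 1–3. For any response $Y$ and any $\epsilon>0$, the mFDR of the standard filter and the FDR of knockoffs+ are each at most*

$$q\,e^{\epsilon}+\mathbb P\Big(\max_{j\in\mathcal H_0}\widehat{\rm KL}_j>\epsilon\Big)+\frac{NT}{K}\,\beta(K-1). \tag{5}$$

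*In particular, if $K=k_0\log(NT)$ up to rounding, with $k_0>1/\log(\rho^{-1})$, then the last term is $O\{K^{-1}(NT)^{1-k_0\log(\rho^{-1})}\}$.*

Each part of (5) comes from one step of the proof.

- The level $q$ comes from Proposition 1.
- The factor $e^\epsilon$ and the tail probability come from swapping a null column. The probability is computed under the actual, dependent law of the data.
- The last term is the cost of making the tuples independent. The lag is $K-1$ because each tuple includes the next state.

### 4.2 Type-I Error

On each $\mathcal D_k$, SEEK first runs the filter with $Y=R$. It then runs it with $Y=S'_l$ for every selected $l$, and continues until nothing new is selected. Its output $\widehat G$ consists of the coordinates selected on at least $\alpha K$ subsets, where $\alpha\in(0,1)$. Let $d_0=|G_{\rm M}|$.

**Corollary 1 (Type-I error).** *Assume Conditions 1–3, and let $\eta$ be the maximum over $k$ of (5) with $\mathcal H_0=G_{\rm M}^c$. Then SEEK with knockoffs+ satisfies*
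$$\mathbb P(\widehat G\not\subseteq G_{\rm M})\le 2qd_0+2\eta/\alpha.$$
*If $qd_0\le1/2$, then in fact $\mathbb P(\widehat G\ne\emptyset)\le2\eta/\alpha$.*

For $\epsilon=1$ and $d_0\ge1$, the part of the bound involving $q$ is $O(\alpha^{-1}d_0q)$, compared with $O(\alpha^{-1}d_0^2q)$ in Theorem 2 of Ma et al. Their statement has no $\widehat{\rm KL}$ term, because their proof drops it when applying Theorem 1 with $\epsilon=1$. The term is retained here, and it is zero for exact knockoffs.

The second assertion limits what such a bound can deliver. If $qd_0\to0$ and $\eta\to0$ with $\alpha$ fixed, SEEK with knockoffs+ returns the empty set with probability tending to one. Type-I error control in that regime therefore does not give consistent selection of a nonempty $G_{\rm M}$.

---

# Supplementary Materials

Section A contains all the proofs. Section B adds two observations that the proofs do not use.

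## A Proofs

### A.1 Proof of Proposition 1

The vectors $\mathbf w$ and $\mathbf w^{(j)}$ have the same candidate thresholds. Coordinate $j$ is selected from $\mathbf w^{(j)}$ exactly when some candidate $t\le-w_j$ passes the test in (2) for $\mathbf w^{(j)}$.

At any candidate $t\le-w_j$, the negative and positive counts of $\mathbf w^{(j)}$ are $n_-(t)-1$ and $n_+(t)+1$. Substituting these into the test in (2) gives the test in (3). Hence $j$ is selected exactly when $\tau^*\le-w_j$. In that case $\tau(\mathbf w^{(j)})=\tau^*$, and there are $1+n_+(\tau^*)$ discoveries. This proves (4).

Summing (4) over $j$ gives $n_-(\tau^*)/[b+1+n_+(\tau^*)]$. This is at most $q$ by (3) if $\tau^*<\infty$, and it is zero otherwise. ∎

### A.2 Proof of Theorem 1

By Condition 2, we may condition on $\mathcal U$, treat $\kappa$ and the $q_j$ as fixed, and average over $\mathcal U$ at the end. Put
$$F_\epsilon=\sum_{j\in\mathcal H_0}f_j(\mathbf W)\,\mathbb I\{\widehat{\rm KL}_j\le\epsilon\}\in[0,1].$$
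Since $F\le1$, and $F=F_\epsilon$ unless some null $\widehat{\rm KL}_j$ exceeds $\epsilon$,

$$\mathbb EF\le\mathbb EF_\epsilon+\mathbb P\Big(\max_{j\in\mathcal H_0}\widehat{\rm KL}_j>\epsilon\Big). \tag{6}$$

#### A.2.1 Flip-sign Property

Let $g_j(\mathbf x)$ be the value of $f_j(\mathbf W)$ on the input array $\mathbf x$, averaged over any randomness in the learner. By (P2), $\sigma_j$ exchanges the two maxima that define $W_j$ and fixes the others. It therefore turns $\mathbf W$ into $\mathbf W^{(j)}$, in distribution if the learner is randomized. Proposition 1 gives

$$\sum_{j=1}^dg_j(\sigma_j\mathbf x)\le q\qquad\text{for every }\mathbf x. \tag{7}$$

#### A.2.2 Proof for Independent Data

Let $\mathbb E_0$ denote expectation when the tuples in $\mathcal D_k$ are i.i.d. with the stationary tuple law $\mu$.

**Lemma 1.** *For $j\in\mathcal H_0$ and measurable $g\ge0$,*
$$\mathbb E_0\big[g(\mathbf X)\,\mathbb I\{\widehat{\rm KL}_j\le\epsilon\}\big]\le e^\epsilon\,\mathbb E_0\,g(\sigma_j\mathbf X).$$

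*Proof.* Consider one row. Fix $(\mathbf S_{-j},A,Y)$, which the swap does not move, and suppress it in the notation. By (1), the conditional law of $(S_j,\widetilde{\mathbf S})$ is $p_j(u)\,\nu_j(du)\,\kappa(d\tilde{\mathbf s}\mid u)$. Weighting this law by $q_j(u)\,p_j(\tilde s_j)$ produces
$$\big[p_j(u)\,p_j(\tilde s_j)\big]\times\big[q_j(u)\,\nu_j(du)\,\kappa(d\tilde{\mathbf s}\mid u)\big].$$
Both brackets are invariant under $u\leftrightarrow\tilde s_j$, the second by (P1).

The rows are independent, so the law of $\mathbf X$ weighted by $h=\prod_{\rm rows}q_j(S_j)\,p_j(\widetilde S_j)$ is invariant under $\sigma_j$. That is,
$$\mathbb E_0[h\varphi]=\mathbb E_0[h\cdot(\varphi\circ\sigma_j)]\qquad\text{for all measurable }\varphi\ge0.$$

Take $\varphi=g/h$ on the event $\{\widehat{\rm KL}_j\le\epsilon\}=\{h>0,\ h\circ\sigma_j\le e^\epsilon h\}$, and $\varphi=0$ elsewhere. The left side is then the quantity to be bounded. Also $(h\circ\sigma_j)\,\varphi\le e^\epsilon g$ everywhere. Composing this inequality with $\sigma_j$ gives $h\cdot(\varphi\circ\sigma_j)\le e^\epsilon\,g\circ\sigma_j$, which bounds the right side. ∎

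Apply Lemma 1 to each $g_j$, sum over the nulls, and use (7):

$$\mathbb E_0F_\epsilon\le e^\epsilon\,\mathbb E_0\sum_{j\in\mathcal H_0}g_j(\sigma_j\mathbf X)\le q\,e^\epsilon. \tag{8}$$

#### A.2.3 Proof for Dependent Data

List the tuples of $\mathcal D_k$ as $\xi_1,\dots,\xi_n$, trajectory by trajectory and in time order. Define
$$Q_i={\rm Law}(\xi_1,\dots,\xi_i)\otimes\mu^{\otimes(n-i)}.$$
Thus $Q_n$ is the true law, $Q_0$ is the i.i.d. law, and passing from $Q_i$ to $Q_{i-1}$ makes $\xi_i$ independent of its predecessors.

If $\xi_i$ is the first tuple listed from its trajectory, then $Q_i=Q_{i-1}$. Otherwise, $\xi_i$ begins $K-1$ time steps after $\xi_{i-1}$ ends. The other trajectories are independent of this one, so $d_{\rm TV}(Q_i,Q_{i-1})\le\beta(K-1)$. The second case occurs at most $T/K$ times per trajectory. By the triangle inequality,
$$d_{\rm TV}(Q_n,Q_0)\le\frac{NT}{K}\,\beta(K-1).$$

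The conditional mean of $F_\epsilon$ given the tuples is the same $[0,1]$-valued function under both laws. Hence
$$\mathbb EF_\epsilon\le\mathbb E_0F_\epsilon+\frac{NT}{K}\,\beta(K-1).$$
Together with (6) and (8), this proves (5).

Finally, for $K=k_0\log(NT)+O(1)$, Condition 1 gives $\beta(K-1)=O(\rho^K)=O\{(NT)^{-k_0\log(\rho^{-1})}\}$. ∎

### A.3 Proof of Corollary 1

The bound is trivial if $qd_0>1/2$, so suppose $qd_0\le1/2$. By (2), a nonempty knockoffs+ selection has at least $1/q$ members. At most $d_0$ of them lie in $G_{\rm M}$, so such a selection has $F\ge1-qd_0\ge1/2$.

Theorem 1 with $Y=R$ and Markov's inequality now show that the first selection on each $\mathcal D_k$ is nonempty with probability at most $2\eta$. If it is empty, SEEK selects nothing on that subset. Therefore $\widehat G\ne\emptyset$ requires at least $\alpha K$ nonempty first selections. By Markov's inequality again, this has probability at most $2\eta/\alpha$. ∎

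## B Extensions and Discussions

### B.1 Extension: An Exact Formula

Suppose the tuples are independent and $q_j=p_j$ for all $j$. Then (1) and (P1) make the law of $\mathbf X$ invariant under $\sigma_j$ for each null $j$. Hence $\mathbb Ef_j(\mathbf W)=\mathbb Ef_j(\mathbf W^{(j)})$, and (4) gives the error rate exactly:
$$\mathbb EF=\mathbb E\,\frac{\#\{j\in\mathcal H_0:W_j\le-\tau^*\}}{b+1+\#\{j:W_j\ge\tau^*\}}.$$
The ratio on the right is at most $q$ for every realization of the data.

### B.2 Discussion: The Null Set

For $l\notin G_{\rm M}$, Theorem 1 would be false with $\mathcal H_0=G_{\rm M}^c$ in place of (1). Take one action and a constant reward, so that $G_{\rm M}=\emptyset$, and let $d-1\ge1/q$. At each time, let the first $d-1$ coordinates be fresh fair bits. Given $\mathbf S_t$, draw $S_{t+1,d}$ independently as a Bernoulli variable with mean $(1+\sum_{j<d}S_{t,j})/(d+1)$. The uniform law on $\{0,1\}^d$ is stationary, $\beta(2)=0$, and independent fair bits are exact knockoffs. For $K\ge3$, the bound (5) is therefore $qe^\epsilon$.

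Now take $Y=S'_d$ and use absolute sample covariances as scores. As $|\mathcal D_k|\to\infty$, we have $W_j\to1/[4(d+1)]$ for $j<d$ and $W_d\to0$, in probability. Both filters then select at least $d-1\ge1/q$ coordinates with probability tending to one. Counting these as false discoveries would give $\liminf\mathbb EF\ge1/2$, which exceeds $qe^\epsilon$ for small $\epsilon$.
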